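# Subexponential Shortest-Path Algorithms for Optimal Multivariate Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract -** Hansen and Mukherjee showed that an optimal microaggregation of univariate data is a shortest path in a network. We extend their theorem to any fixed number $d\ge2$ of attributes, where the problem is NP-hard. For $n$ rational records and any minimum group size $k\ge 2$, our network has $k^{O(E)}$ arcs, where $E=\min\{n/k,\ n^{1-1/d}k^{2/d-1}\}$. This size is $2^{O(n^{1-1/d})}$ if $k$ is fixed or $d\ge3$. For two integer attributes of $O(\log n)$ bits, a second network has size $n^{O(\sqrt{n/k})}$. Suppose that $k$ is a sufficiently large constant or a fixed sublinear power of $n$. Then the power of $n$ in the exponent cannot be lowered, in the first bound for $d\ge3$ or in the second for $d=2$, unless 3-SAT formulas of length $m$ can be decided in time $2^{O(m^{1-\eta})}$ for some $\eta>0$.

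**Index Terms -** Microdata protection, multivariate microaggregation, exact algorithms, shortest paths, geometric separators, information loss.

## 1. INTRODUCTION

Microaggregation protects a data set by dividing its records into groups of at least $k$ and publishing only the group means. The information lost is measured by the sum of squared errors (SSE). Building on Domingo-Ferrer and Mateo-Sanz [1], Hansen and Mukherjee [2] minimized the SSE for one attribute by a shortest-path computation, in time $O(k^2n)$ after sorting. Stamm and Schaub [3] reduced this to $O(n)$.

With two or more attributes, the problem is NP-hard for every $k\ge3$ [4], [5]. The method of [2] can be applied to a projection of the data, but it is then no longer optimal. The best exact bounds we know of for general $k$ are $2^{O(n)}$, by dynamic programming over subsets, and $n^{O(n/k)}$, by listing geometrically separable partitions (see [6], [7], [8]). Neither is subexponential for the small $k$ used in practice.

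Subexponential algorithms have recently been found for unconstrained k-means in fixed dimension [9], [10], and faster planar algorithms are studied in [11]. In that problem every record belongs to its nearest mean. Under a minimum group size this fails, and a record may be sent far away to complete a group.

We extend the theorem of [2] to every fixed dimension. Let $L$ be the bit length of the input, and let

$$E(n,k)=\min\{\,n/k,\ \ k\,(n/k^2)^{1-1/d}\,\}.$$

The second term is the smaller one when $k<\sqrt n$.

**Main Theorem.** Fix $d\ge2$, and let $2\le k\le n$.

(a) An optimal microaggregation of $n$ rational records in $\mathbb R^d$ can be computed deterministically in time $k^{O(E(n,k))}L^{O(1)}$ and polynomial space. The time is $2^{O(n^{1-1/d})}L^{O(1)}$ for each fixed $k$. For $d\ge3$, this last bound holds uniformly in $k$.

(b) If $d=2$ and the coordinates are integers of absolute value at most $2^b$, then time $2^{O((b+\log n)\sqrt{n/k})}$ suffices.

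(c) There is a constant $k_0=k_0(d)$ with the following property. Fix a rational $a\in[0,1)$, let $k=\max\{k_0,\lfloor n^a\rfloor\}$, and put

$$\theta=\frac{1-a}2\quad(d=2),\qquad \theta=\min\Big\{1-a,\ 1-\frac1d-a\Big(1-\frac2d\Big)\Big\}\quad(d\ge3).$$

On integer data of $O(\log n)$ bits, (a) and (b) give time $2^{O(n^\theta\log n)}$. Time $2^{O(n^{\theta'})}$ with $0<\theta'<\theta$ would imply that 3-SAT formulas of length $m$ can be decided in time $2^{O(m^{1-\eta})}$ for some $\eta>0$.

To our knowledge, (a) is the first exact algorithm for this problem that is subexponential for all $k$. For $k\ge\sqrt n$ it coincides with the known enumeration, whose exponent is conditionally optimal for $d\ge3$ in the sense of (c). We do not assume the Exponential Time Hypothesis, a refutation of which has been announced. The reported running time, $2^{O(m/\sqrt{\log m})}$ (see [12]), is not of the form $2^{O(m^{1-\eta})}$.

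The plan of combining a packing property with a separating cube comes from algorithms for the Euclidean traveling salesman problem [13], [14]. Our averaging over cubes adapts that of de Berg et al. [14]. What is new in (a) is a packing theorem for microaggregation, together with a description of cuts that reduces the cost of a group from about $k$ bits to $O(\log k)$ bits. Part (b) adapts the Voronoi separator method of Marx and Pilipczuk [15], which was applied to discrete clustering in [16].

Section 2 states the problem and the known facts we need. Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

Let $V$ consist of $n$ records in $\mathbb R^d$. A group $G$ with mean $c$ has error $\mathrm{SSE}(G)=\sum_{p\in G}|p-c|^2$. We seek a partition of $V$ into groups of size at least $k$ with least total error. For every point $z$,

$$\sum_{p\in G}|p-z|^2=\mathrm{SSE}(G)+|G|\,|z-c|^2. \tag{1}$$

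Given a partition, $c(p)$ denotes the mean of the group of $p$, and $r(p)=|p-c(p)|$. Constants may depend on $d$.

In Sections 2 and 3 we assume that the records are distinct. This loses nothing. After scaling to integers, unequal SSE values differ by at least $1/n!$. Add $i\cdot2^{-\mathrm{poly}(L)}$ to the first coordinate of the $i$th record. The records become distinct, and every optimal partition of the new data is optimal for the old data.

The next three results are known in substance. We include proofs of the exact forms that we use.

**Result 1** (see [1]). Every group of an optimal partition has at most $2k-1$ records.

*Proof:* Order a larger group by a linear function that is injective on it, and split off the first $k$ records. The two parts have different means, so the SSE decreases by (1). ∎

The next result takes the place of contiguity in sorted order.

**Result 2** (power diagrams; see [17], [18]). The groups $G$ of an optimal partition have affine functions $f_G$ such that $f_G(p)<f_{G'}(p)$ whenever $p\in G$ and $G'\ne G$.

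*Proof:* For groups $G\ne G'$ with means $c,c'$, give the arc $(G,G')$ the weight $\min_{p\in G}(|p-c'|^2-|p-c|^2)$. Moving the minimizing records around a simple cycle preserves all sizes and changes every mean on the cycle. By (1) and optimality, the cycle has positive weight.

Hence there are potentials $\pi$ such that $\pi(G')-\pi(G)$ is strictly less than the weight of $(G,G')$ for every arc. Take $f_G(x)=|x-c|^2-|x|^2-\pi(G)$. ∎

Call $W\subseteq Y$ *$h$-separable* if there are at most $h$ affine functions, some of them marked, with two properties. Each point of $Y$ has a unique smallest function, and $W$ consists of the points whose smallest function is marked.

**Result 3** (see [6], [8]). The $h$-separable subsets of $Y$ can be generated as a list of length $(2+h|Y|)^{O(h)}$, possibly with repetitions, in polynomial time per entry and polynomial space.

*Proof:* The coefficients of $h$ functions form a point of $\mathbb R^{(d+1)h}$. The comparisons at the points of $Y$ define at most $h^2|Y|$ hyperplanes. So there are at most $(h^2|Y|+1)^{(d+1)h}$ labelings of $Y$ by smallest function.

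Generate the labelings one point at a time, testing feasibility by linear programming. Every feasible partial labeling extends to a full one, by perturbing the functions. Finally, try all $2^h$ markings. ∎

## 3. A SHORTEST-PATH ALGORITHM IN FIXED DIMENSION

As in [2], each arc of our graph represents a group, and its length is the SSE of that group. The graph is built recursively from a short list of ways to cut a set of records in two.

### 3.1 Graph Construction

Put $\alpha=1/(2\cdot9^d)$. Choose a large constant $C_1$, and then a large constant $C_0$. For $U\subseteq V$ with $u=|U|\ge2k$, we define a list $F(U)$ of subsets of $U$.

**Small sets.** If $u\le C_0k^2$, list the $\lfloor u/k\rfloor$-separable subsets of $U$.

**Large sets.** Otherwise, find a smallest closed axis-parallel cube that is centered at a record of $U$ and contains at least $\alpha u$ records of $U$. Choose coordinates in which this cube is $B_1$, where $B_t=[-t,t]^d$.

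Consider the half-open dyadic subcubes of $Q_0=[-4,4)^d$. For such a cube $Q$ of side $x$, let $Q^*$ be the closed concentric cube of side $5x$, and let $n(Q)=|U\cap Q^*|$. Call $Q$ *heavy* if $n(Q)>k^2$. Given $t\in[2,3]$, call $Q$ *split* if it is heavy and $Q^*$ meets the boundary of $B_t$. Fix a $t\in[2,3]$ that minimizes

$$\Phi(t)=\sum_{Q\text{ split}}\log n(Q).$$

The cube $Q_0$ is split, and so is the parent of any other split cube. The children of split cubes that are not themselves split are called *leaves*. They partition $Q_0$.

List every set formed as the union of:

- at most $C_1k$ records of $U\setminus Q_0$; and
- for each leaf $Q$, a subset of $U\cap Q$ that differs in at most $C_1k$ records from a $C_1k$-separable subset of $U\cap Q$.

In both the small and the large case, $F(U)$ keeps only those listed sets $W$ for which $|W|$ and $|U\setminus W|$ are at least $\max\{k,\alpha u/2\}$.

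**The graph.** For $|U|\ge k$ we define a directed graph $\Gamma(U)$ with a source and a sink. If $|U|<2k$, it is a single arc that represents $U$ and has length $\mathrm{SSE}(U)$. Otherwise, for each $W\in F(U)$, join new copies of $\Gamma(W)$ and $\Gamma(U\setminus W)$ in series. Then join all these branches in parallel.

### 3.2 The Optimal Partition

We first show that few long record-to-mean segments can end in the same place.

**Theorem 1.**
Fix a constant $A\ge1$. Consider an optimal partition, a number $\rho>0$, and a ball $D$ of radius $A\rho$. Only $O(k)$ records $p$ have $r(p)\ge\rho$ and at least one of $p,c(p)$ in $D$.

*Proof:*
Cover $\mathbb R^d$ by $O(1)$ cones with apex at the origin, in each of which any two nonzero vectors make an angle of at most $60^\circ$.

*Step 1.* Place the origin at the mean of a group $G_0$, and let $\delta>0$. We claim that each cone contains fewer than $k$ records $p\notin G_0$ with $|c(p)|\le\delta$ and $|p|\ge9\delta$.

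Suppose that $Y$ is a set of $k$ such records. Make $Y$ a new group, and dissolve $G_0$ as follows. Form a list of $|G_0|$ destinations that contains the former group of each $p\in Y$, once for each $p$, and fill the rest of the list with repetitions of these groups. Send the members of $G_0$ to the destinations by a uniformly random bijection. All groups then have at least $k$ records.

Measure the errors of the modified groups from their old means, which by (1) can only overestimate them. The members of $G_0$ have mean zero, so the cross terms vanish in expectation. Their expected total error therefore increases by at most $2k\delta^2$.

Let $\mu\ge9\delta$ be the average of $|p|$ over $Y$. Since $Y$ lies in one cone, its mean has norm at least $\mu/2$. The records of $Y$ thus save

$$\sum_{p\in Y}|p-c(p)|^2-\mathrm{SSE}(Y)\ \ge\ k\mu^2/4-2k\delta\mu\ \ge\ \tfrac94k\delta^2 .$$

This exceeds the increase and contradicts optimality.

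*Step 2: records with $c(p)\in D$.* Cover $D$ by $O(1)$ sets of diameter $\delta=\rho/10$. In each set that contains a mean, choose one such mean as the origin of Step 1. A record with $r(p)\ge\rho$ whose mean is in this set has $|c(p)|\le\delta$ and $|p|\ge9\delta$. By Step 1 and Result 1, there are $O(k)$ such records.

*Step 3: records with $p\in D$.* Place the origin at the center of $D$, and write $R=A\rho$. Step 2, with a larger constant, handles the records with $|c(p)|\le4R$.

Take two of the other records, $p$ and $p'$, whose means $c$ and $c'$ lie in one cone and satisfy $|c'|\le|c|$. We claim that $|c|\le4|c'|$. This is clear if the records share a group. Otherwise, exchange $p$ with a uniformly random member of the group of $p'$. Measured from the old means, the expected change in error is

$$|p-c'|^2-|p-c|^2+|c-c'|^2=2(p-c')\cdot(c-c').$$

This must be nonnegative. Using $|c-c'|\le|c|$ and $R\le|c'|/4$, we obtain

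$$0\le R|c|-\tfrac12|c||c'|+|c'|^2\le|c'|^2-\tfrac14|c||c'|,$$

which proves the claim.

Let $\rho'$ be the least norm of such a mean in the cone. All these means have norm at most $4\rho'$, and their records in $D$ have $r(p)\ge3\rho'/4$. Step 2 bounds the number of these records by $O(k)$. ∎

**Theorem 2.**
If $|U|\ge2k$, then for every optimal partition of $U$, some member of $F(U)$ is a union of its groups.

*Proof:*
Suppose that $U$ is small. By Result 1 there are at least two groups, and each has fewer than $2u/3$ records. So some union of groups has size between $u/3$ and $2u/3$. It is $\lfloor u/k\rfloor$-separable by Result 2.

Suppose that $U$ is large, and let $W=\{p\in U:c(p)\in B_t\}$. This is a union of groups. We show that it belongs to $F(U)$.

The records of $W\setminus Q_0$ and of $(U\cap B_1)\setminus W$ all have $r(p)\ge1$. By Theorem 1, both sets have size $O(k)$. The cube $Q_0$ is covered by $9^d$ cubes of side $8/9$, and each of these has fewer than $\alpha u$ records by the minimality of $B_1$. Hence

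$$\alpha u-O(k)\le|W|\le u/2+O(k).$$

This gives the size condition when $C_0$ is large.

Now let $Q$ be a leaf of side $x$. Call a record $p\in Q$ *long* if $r(p)\ge x$, and *short* otherwise. By Theorem 1, $Q$ has $O(k)$ long records.

If $Q^*$ misses the boundary of $B_t$, then either all short records of $Q$ are in $W$ or none is, because their means lie in $Q^*$. So $W\cap Q$ differs from $U\cap Q$ or from $\emptyset$ only in long records.

Otherwise $n(Q)\le k^2$. Consider the groups whose means are within distance $x$ of $Q$. At most $k$ of them are contained in $Q^*$. Each of the others has a record with $r(p)\ge x$, so Theorem 1 bounds their number by $O(k)$.

Take the functions $f_G$ of these $O(k)$ groups, and mark those whose means are in $B_t$. They classify every short record of $Q$ correctly. A small perturbation makes the smallest function unique at the long records too. So $W\cap Q$ has the required form when $C_1$ is large. ∎

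**Theorem 3.**
The arcs of a shortest source-to-sink path in $\Gamma(U)$ form an optimal partition of $U$.

*Proof:*
By induction, the arcs of each source-to-sink path form a feasible partition, and its SSE is the length of the path.

We show, also by induction, that some path attains the optimum. This is immediate if $|U|<2k$. Otherwise, take an optimal partition and the set $W$ given by Theorem 2. Shortest paths in $\Gamma(W)$ and $\Gamma(U\setminus W)$ cost no more than the two parts of this partition, and their concatenation is a path in $\Gamma(U)$. ∎

This proves the correctness of the following algorithm.

> **Algorithm:** MMA
> **Input:** An integer $k$ and a set $U$ of at least $k$ distinct rational records.
> **Output:** The groups on a shortest path in $\Gamma(U)$.
> **Complexity:** $k^{O(E(|U|,k))}L^{O(1)}$ time and $L^{O(1)}$ space.
> **Procedure:**
> 1. If $|U|<2k$, return the single group $U$.
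> 2. Generate the members $W$ of $F(U)$ one at a time.
> 3. For each, call MMA on $W$ and on $U\setminus W$, and unite the two partitions.
> 4. Return the partition of least SSE found in step 3.

### 3.3 Complexity

**Theorem 4.**
The list $F(U)$ has length $k^{O(E(u,k))}$, even before the size condition is applied. The graph $\Gamma(V)$ has $k^{O(E(n,k))}$ arcs, and MMA has the stated complexity.

*Proof:*
For small $U$, Result 3 gives $k^{O(u/k)}$ sets, and $u/k\le C_0^{1/d}E(u,k)$.

Let $U$ be large, and put $\sigma=(k^2/u)^{1/d}$, so that $E(u,k)=k\sigma^{1-d}$. There are $u^{O(k)}$ choices outside $Q_0$. A leaf with parent $Q$ has at most $n(Q)$ records, and $n(Q)>k^2$. By Result 3, this leaf allows $n(Q)^{O(k)}$ choices. The logarithm of the length of the list is therefore

$$O(k\log u+k\,\Phi(t)). \tag{2}$$

For a cube $Q$ of side $x$, the values of $t$ for which $Q^*$ meets the boundary of $B_t$ form an interval of length at most $5x$. Averaging over $[2,3]$ shows that the minimizing $t$ satisfies

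$$\Phi(t)\le\sum_x5x\,S_x,\qquad S_x=\sum_{Q\text{ heavy, of side }x}\log n(Q),$$

where $x$ runs through $8,4,2,\dots$. For each $x$, the counts $n(Q)$ sum to at most $6^du$.

First let $x\le\sigma$. Since $(\log y)/y$ decreases for $y\ge4$,

$$S_x\le6^du\,\frac{\log k^2}{k^2}=O(\sigma^{-d}\log k).$$

These values of $x$ contribute $O(\sigma^{1-d}\log k)$ in total.

Next let $x>\sigma$. There are $(8/x)^d$ cubes of side $x$, so concavity of the logarithm gives

$$S_x\le(8/x)^d\log\big(1+k^2(x/\sigma)^d\big).$$

Since $d\ge2$, these values of $x$ contribute

$$O\Big(\sigma^{1-d}\sum_{j\ge0}2^{-j(d-1)}(j+\log k)\Big)=O(\sigma^{1-d}\log k).$$

Also $\log u=2\log k+d\log(1/\sigma)=O(\sigma^{1-d}\log k)$. Thus (2) is $O(E(u,k)\log k)$.

Each level of the recursion multiplies $|U|$ by at most $1-\alpha/2$, and hence multiplies $E(|U|,k)$ by at most $(1-\alpha/2)^{1/2}$. As $E\ge1$ throughout, the exponents are bounded by a geometric series. This bounds the number of calls and of arcs by $k^{O(E(n,k))}$.

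For a heavy cube, $Q^*$ contains two distinct records, so the side of $Q$ is at least $2^{-\mathrm{poly}(L)}$. There are therefore polynomially many heavy cubes, and the step function $\Phi$ can be minimized in polynomial time. The recursion has depth $O(\log n)$, and each list is generated in polynomial space. ∎

For $d\ge3$ we have $E(n,k)\log k\le n^{1-1/d}k^{-1/3}\log k=O(n^{1-1/d})$. This completes the proof of part (a).

## 4. A SMALLER NETWORK FOR TWO INTEGER ATTRIBUTES

**Theorem 5.**
Let $d=2$, and let the coordinates be integers of absolute value at most $2^b$. An optimal partition corresponds to a shortest path in an acyclic network that can be built in time $2^{O((b+\log n)\sqrt{n/k})}$.

*Proof:*
Write $g=n/k$. Perturb the data as in Section 2, and fix an optimal partition of the perturbed data. Geometric statements below concern the perturbed records. Means and arc lengths concern the original ones.

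*Separators.* Let $\mathcal H$ be any family of $h\ge1$ groups. The functions $f_G$ with $G\in\mathcal H$ divide a large triangle into $h$ convex polygons, with $O(h)$ vertices in all. Each group lies in the interior of its own polygon.

Put a vertex of weight one inside each polygon, and join it to the vertices on the polygon's boundary. Give all other vertices weight zero. Add an outer triangle and complete the drawing to a triangulation.

Miller's theorem [19] states that a vertex-weighted planar triangulation with $O(h)$ vertices has a simple cycle of length $O(\sqrt h)$ with at most two thirds of the weight strictly on either side. Let $\Pi$ be the closed region bounded by this cycle. It is a union of $O(\sqrt h)$ triangles.

Set aside the $O(\sqrt h)$ groups whose weighted vertices are on the cycle. The cycle misses the interiors of the other polygons. So the other groups form a family $\mathcal H_1$ inside $\Pi$ and a family $\mathcal H_2$ outside $\Pi$, each of size at most $2h/3$.

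*An order of the records.* Start with $V$ and all the groups. To process a pair $(U,\mathcal H)$, list $U$ by record index if $\mathcal H$ is empty. Otherwise, process $(U\cap\Pi,\mathcal H_1)$ and then $(U\setminus\Pi,\mathcal H_2)$.

A prefix of the resulting order is determined by one chain of recursive calls and one record index. The chain is described by $O(\sqrt g)$ triangles and binary choices in all. Triangles cut out only $O(n^6)$ subsets of $V$. Hence we can list, without knowing the partition, a family $\mathcal W$ of $n^{O(\sqrt g)}$ sets that contains every prefix.

A group that is only partly contained in a prefix was set aside on that prefix's chain. There are at most $C\sqrt g$ such groups, for a constant $C$.

*The network.* Every group mean has the form $y/j$, where $j<2k$ and $y$ is an integer vector with entries of absolute value at most $2k\cdot2^b$. There are $2^{O(b+\log n)}$ such candidates.

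A node is a pair $(W,M)$. Here $W\in\mathcal W$, and $M$ is a multiset of at most $C\sqrt g$ pairs $(z,q)$, with $z$ a candidate and $1\le q\le2k-2$. Such a pair stands for an unfinished group that needs $q$ more records. An arc adds one new record $p$ to $W$, has length $|p-z|^2$, and does one of two things:

- it creates a pair $(z,q)$ with $q\ge k-1$; or
- it decreases $q$ by one in an existing pair $(z,q)$, deleting the pair if $q$ becomes zero.

A path from $(\emptyset,\emptyset)$ to $(V,\emptyset)$ defines a feasible partition. By (1), the SSE of this partition is at most the length of the path. The order constructed above, with the true means and sizes, gives a path whose length is the optimal SSE. The number of nodes is within the stated bound, and arcs can be tested in polynomial time. ∎

## 5. LOWER BOUNDS

**Theorem 6.**
For each $d\ge2$ there are constants $k_0$ and $C$ with the following property. Suppose we are given a 3-CNF formula of length $m$ and integers $n\ge k\ge k_0$ such that

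$$\sqrt{n/k}\ge Cm\quad(d=2),\qquad E(n,k)\ge Cm\log^3k\quad(d\ge3).$$

In time polynomial in $n$, we can construct a threshold and $n$ records with $O(\log n)$-bit integer coordinates. The optimal SSE is below the threshold exactly when the formula is satisfiable.

The proof occupies this section. Chains of points with two states are standard in clustering reductions [5], [20], as is routing through a $d$-dimensional grid [21], [22]. The added difficulty for $d\ge3$ is to fit $\Theta(k)$ independent chains through a region of constant size.

### 5.1 Layouts

A *layout* consists of *sites*, each holding $k$ identical records, and *tokens*, which are single records. Let $R_p$ be the distance from a token $p$ to the nearest site. The sites at exactly this distance are *adjacent* to $p$. Put $e(p,c)=|p-c|^2-R_p^2$.

Our layouts have a spacing $s\le1$ and satisfy the following conditions, with a constant $A\ge8$ that depends only on $d$.

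**(S1)** Sites are at least $s/2$ apart, every $R_p$ lies in $[1/2,2]$, and each site is adjacent to at most three tokens.

**(S2)** For each site $c$ and each $y>0$, at most $Ay/s^2$ tokens that are not adjacent to $c$ have both $|p-c|\le22$ and $e(p,c)\le y$.

A group is *regular* if it consists of all the records of one site and zero or more tokens adjacent to that site.

**Theorem 7.**
There is a constant $K=K(A)$ such that, under (S1), (S2) and $ks^2\ge K$, every group of an optimal partition is regular.

*Proof:*
Let $G$ be a group with mean $z$. Choose a site $c$ nearest to $z$, call it the *home* of $G$, and put $\delta=|z-c|$. A member of $G$ is *misplaced* if it belongs to another site or is a token not adjacent to $c$. Let $\mu(G)$ be the number of misplaced members, and put

$$\Delta(G)=\mathrm{SSE}(G)-\sum_{\text{tokens }p\in G}R_p^2.$$

Regular groups have $\Delta(G)\le0$, by (1). We claim that every group satisfies

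$$\Delta(G)\ge\frac{\mu(G)s^2}{4A}-\frac{18432}k. \tag{3}$$

Call a token of $G$ *near* if it is within distance 10 of $z$. If there is a near token, then $\delta\le12$, and all near tokens are within distance 22 of $c$. By (S2), there are at most $3+484A/s^2\le k/2$ of them.

Every other member of $G$ contributes at least $\delta^2/2$ to $\Delta(G)$, and at least $\delta^2/2+s^2/32$ if it is misplaced. For site records this follows from (S1) and the choice of $c$. For tokens it follows from $\delta\le1.2|p-z|$ and $R_p^2\le0.04|p-z|^2$.

A near token contributes at least $e(p,c)-32\delta$. Suppose that $j$ near tokens are misplaced. By (S2), the $i$th smallest of their values $e(p,c)$ is at least $is^2/A$. Therefore

$$\Delta(G)\ge\frac{k\delta^2}4-32\delta(j+3)+\frac{j^2s^2}{2A}+\frac{(\mu(G)-j)s^2}{32}.$$

The first two terms sum to at least $-1024(j+3)^2/k\ge-(2048j^2+18432)/k$. For $K\ge8192A$, this gives (3).

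Now take a partition with $M$ misplaced records in all. At most $M$ groups contain a misplaced record. Any other group has at least $k-3>k/2$ records of its home, so no two such groups share a home.

If one of these other groups is irregular, some record of its home lies in a different group. That record is misplaced, or else its group has the same home and contains a misplaced record. Hence at most $3M$ groups are irregular. In particular, we are done if $M=0$.

If $M>0$, form a regular partition as follows. Send each misplaced token to an adjacent site, and each other token to the home of its group. At most $2M$ of the old regular groups change, so at most $5M$ old groups disappear. The new groups have $\Delta\le0$. By (3), the SSE falls by at least

$$M\Big(\frac{s^2}{4A}-\frac{5\cdot18432}k\Big),$$

which is positive for large $K$. ∎

### 5.2 Encoding a Formula

Consider a regular group whose tokens are at vectors $v_1,\dots,v_j$ from its site. Its SSE is $\frac k{k+1}\sum|v_i|^2+\xi$, where

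$$\xi=\frac{\sum|v_i|^2}{k+1}-\frac{|\sum v_i|^2}{k+j}.$$

If $j\le1$, then $\xi=0$. Call a set of two or more tokens *opposed* at the site if the sum of their pairwise inner products is nonpositive. In that case

$$\xi\ge\zeta:=\frac1{2(k+1)(k+2)}.$$

By the usual linear-size transformation, we may assume that each variable occurs at most three times and each literal at most twice. The layout will consist of exactly the following parts.

- Each variable has two *literal sites*, and a *switch token* adjacent to exactly these two sites.
- Two *wires* leave each literal site $c_0$. A wire is a sequence $t_0,c_1,t_1,\dots,t_{h-1},c_h$, in which token $t_i$ is adjacent to exactly the sites $c_i$ and $c_{i+1}$. Each occurrence of the literal is allotted its own wire.
- Each clause has a token adjacent to exactly the last sites of the wires allotted to its literals.

We need one further condition.

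**(S3)** At each literal site, the two wire tokens together have $\xi=-\beta$, where $\beta\ge\zeta$ is the same for all literal sites. Every other set of two or more tokens adjacent to a common site is opposed there.

Let $m_0$ be the number of variables, and put $T=\frac k{k+1}\sum_pR_p^2-m_0\beta$.

**Theorem 8.**
Assume (S1)–(S3) and $ks^2\ge K$. The optimal SSE is at most $T$ if the formula is satisfiable, and at least $T+\zeta$ otherwise.

*Proof:*
Take a satisfying assignment. Send each switch token to the false literal. Send $t_i$ to $c_i$ on the wires of true literals, and to $c_{i+1}$ on the wires of false literals. Send each clause token to the free last site of a wire of a true literal. The SSE is $T$.

Conversely, suppose that an optimal partition has SSE below $T+\zeta$. It is regular by Theorem 7. One literal site of each variable holds the switch token, so at most one of the two has $\xi=-\beta$. All other values of $\xi$ are zero or at least $\zeta$.

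It follows that each variable has exactly one site with $\xi=-\beta$, and that every other site holds at most one token. Declare the literal of that site true. The site of the false literal holds only the switch token. So each $t_i$ on its wires is at $c_{i+1}$, and their last sites are occupied. Every clause token is therefore at the end of a wire of a true literal. ∎

### 5.3 The Plane

De Berg et al. [22, proof of Theorem 20 in the arXiv version] give the following polynomial-time transformation. It turns our formula into an equisatisfiable one, with at most three literals per clause and three occurrences per variable, whose incidence graph is drawn without crossings in an $O(m)\times O(m)$ grid. After pure literals are eliminated, each literal occurs at most twice.

Take $s=1$. At a variable, place the switch token at the local origin and the literal sites at $(\pm1,0)$. The two wires of each literal leave along rays at $\pm30^\circ$ to the outward direction, with $c_1$ at distance 2 from the literal site. An unused wire stops at $c_1$. At a clause, the wires arrive along rays $120^\circ$ apart and end at distance 1 from the clause token.

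A variable has degree at most three, so the edges of each of its literals are consecutive around it. The rays can therefore be joined to the grid edges by disjoint smooth curves, using finitely many local patterns. Magnify the drawing by a large constant, keeping the gadgets at their stated size. The curves then have small curvature, and they are far apart except along the diverging rays.

Place sites along each curve at consecutive distances between 2 and 3, with tokens at the midpoints. The layout has bounded density, and $e(p,c)\ge1$ for all nonadjacent pairs. This gives (S1) and (S2).

At a literal site, the three inner products are $1/2$, $-\sqrt3/2$ and $-\sqrt3/2$. At any other site with two adjacent tokens, they lie in nearly opposite directions. So (S3) holds with $\beta=\frac3{k+2}-\frac2{k+1}$. The layout has $O(km^2)$ records.

### 5.4 Three or More Dimensions

Write a point as $(x,\text{height})$, with $x\in\mathbb R^{d-1}$. Let $s=2^{-\ell}$ with $\ell\ge2$. An *array* is a translate of $\{0,s,\dots,1-s\}^2\times\{0\}^{d-3}$. Let $X_0$ be the union of $N^{d-1}$ arrays, placed on a grid of pitch 100.

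A *configuration* is a finite set in $\mathbb R^{d-1}$ with two properties. Its points are at least $s$ apart, and its part in any unit ball lies in $O(1)$ planes parallel to the first two axes. For bounded $r\ge s$, a ball of radius $r$ then contains $O(r^2/s^2)$ of its points.

Fix a small constant $\varepsilon>0$. A *move* is a bijection $x\mapsto x+4\tau_x$ between configurations for which there are numbers $\varphi_x$ such that, for all $x,y$,

$$|\tau_x|,|\varphi_x|\le\varepsilon,\qquad|\tau_x-\tau_y|\le\varepsilon|x-y|,\qquad|\varphi_y-\varphi_x-\tau_x\cdot(y-x)|\le\varepsilon|x-y|^2. \tag{4}$$

**Theorem 9.**
Every permutation of $X_0$ is a composition of $O(N\ell^3)$ moves, which can be computed in polynomial time.

*Proof:*
We use two kinds of move. Let $\varepsilon'$ be a sufficiently small constant multiple of $\varepsilon$.

*Block moves.* Suppose that the points form blocks of diameter at most $2\rho$, at mutual distance at least $\rho$, where $\rho\le1$. Translate each block $B$ by a vector $4\tau_B$ of length at most $\varepsilon'\rho$. On $B$, take $\varphi_x=\tau_B\cdot(x-x_B)$ for a fixed $x_B\in B$. Within a block, the last two left sides in (4) vanish. Between blocks, (4) follows from $|\varphi_x|\le\varepsilon'\rho^2$ and $|x-y|\ge\rho$.

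*Stretch moves.* In each array, multiply each gap between consecutive rows, and the corresponding gap between columns, by a factor in $[1-\varepsilon',1+\varepsilon']$. Keep the first row and column fixed, all gaps at least $s$, and the width at most 20. In local coordinates, let $4f'$ interpolate the displacements piecewise linearly, with $f(0)=0$. Take $\varphi_x=f(x_1)+f(x_2)$. Within an array, (4) holds because $f'$ is $\varepsilon'$-Lipschitz. Between arrays, it holds because $\tau$ and $\varphi$ are $O(\varepsilon')$.

We also use a standard consequence of Hall's theorem [23]. Every permutation of a product of $j$ finite sets is a composition of $2j-1$ permutations that each change only one coordinate, with the coordinates taken in a fixed order.

*Within arrays.* Number the points of an array by their $\ell$ base-four quadtree digits. For $0\le i\le\ell-2$, divide the array into aligned blocks of $2^i\times2^i$ points, and put $\rho=2^is$.

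With $O(\ell)$ stretch moves, spread the blocks to pitch $20\rho$. With $O(1)$ block moves along the resulting corridors, permute the blocks of every aligned $4\times4$ square of blocks, independently and in parallel. Then close the gaps. This operation takes $O(\ell)$ moves. It performs any permutation of the values of two consecutive digits, which may depend on the array and on the more significant digits.

To change one digit as a function of all the others, transpose it to the last position, change it, and transpose it back. This takes $O(\ell)$ operations. By the decomposition above, $O(\ell^3)$ moves perform arbitrary permutations within all arrays at once.

*Between arrays.* Apply the decomposition to the product of the set of positions in an array and the $d-1$ grid coordinates. A permutation that changes only one grid coordinate takes $N$ rounds of odd-even transposition sort. Each round pairs neighboring arrays and exchanges some points that have equal positions in the two arrays of a pair.

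To perform a round, spread each array into its four quadrants. By $O(1)$ block moves, exchange quadrants 3 and 4 of the first array of each pair with quadrants 1 and 2 of the second. Close the gaps. Any two points that are to be exchanged now lie in one array. Exchange them there, and undo the exchange of quadrants. The round takes $O(\ell^3)$ moves. ∎

**Realizing a move.** Each move becomes a slab of height 4. The construction is in the spirit of the design of reflectors from gradient maps [24]. Measure height from the bottom of the slab. For each point $x$, put

$$H_x=\frac{2-2\varphi_x}{1+|\tau_x|^2},\qquad w_x=(x+H_x\tau_x,\ H_x),\qquad\nu_x=(2\tau_x,\ 1-|\tau_x|^2).$$

The wire through $x$ has the sites $(x,0)$, $w_x$ and $(x+4\tau_x,4)$, and the tokens

$$p_x=w_x-\tfrac12H_x\nu_x,\qquad p'_x=w_x+\tfrac12(4-H_x)\nu_x .$$

Since $|\nu_x|=1+|\tau_x|^2$, the token $p_x$ is directly above $(x,0)$ and equally far from $(x,0)$ and $w_x$. Likewise, $p'_x$ is directly below $(x+4\tau_x,4)$ and equally far from that site and $w_x$. These distances are $1+O(\varepsilon)$. When slabs are stacked, consecutive tokens of a wire lie in opposite directions from their common site.

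Expanding the definitions gives

$$(w_y-w_x)\cdot\nu_x=-2\big(\varphi_y-\varphi_x-\tau_x\cdot(y-x)\big)-H_y|\tau_y-\tau_x|^2=O(\varepsilon)|x-y|^2.$$

Condition (4) also gives $|\varphi_x-\varphi_y|\le2\varepsilon|x-y|$, and hence $|w_y-w_x|\ge(1-O(\varepsilon))|x-y|$. For $p\in\{p_x,p'_x\}$ and small $\varepsilon$, it follows that

$$|p-w_y|^2-|p-w_x|^2=|w_y-w_x|^2+2(w_y-w_x)\cdot(w_x-p)\ge\tfrac12|x-y|^2. \tag{5}$$

For $p_x$ and the bottom sites, and for $p'_x$ and the top sites, the corresponding difference is exactly the squared horizontal distance.

**Variables and clauses.** The stack of slabs begins and ends with a copy of $X_0$. Give each variable its own four aligned consecutive points of a row in the bottom copy. In local coordinates along that row, they are $0,s,2s,3s$, at height 0.

Put a token at depth $1+s^2/16$ below each of these points. Put the literal sites at $(s/2,-2)$ and $(5s/2,-2)$, and the switch token at $(3s/2,-3)$. The vectors from a literal site to its wire tokens are $(\pm s/2,\,1-s^2/16)$, of length $1+s^2/16$. The vector to the switch token is $(s,-1)$ or $(-s,-1)$. Since $s\le1/4$, (S3) holds at these sites for large $k$, with

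$$\beta=\frac{4(1-s^2/16)^2}{k+2}-\frac{2(1+s^2/16)^2}{k+1}.$$

Give each clause its own aligned $2\times2$ block in the top copy, and put its token one unit above the center of the block. Choose a permutation that sends each allotted wire to the block of its clause, and each unused wire of a variable outside all clause blocks. Realize it by Theorem 9. Delete the wires that do not start at a variable. Condition (S3) now holds at every site.

**Checking (S1) and (S2).** Sites have heights close to even integers, and tokens have heights close to odd integers. A token and a site on nonconsecutive levels therefore have $e(p,c)\ge1$. Only $O(1/s^2)$ tokens lie within distance 22 of a site, which proves (S2) for $y\ge1$.

On consecutive levels, every pair other than the intended ones has $e(p,c)\ge D^2/2$ with $D\ge s$. Here $D=|x-y|$ in the situation of (5), and $D$ is the horizontal distance otherwise. For the variable and clause gadgets, this is read off from their coordinates. Each site has $O(r^2/s^2)$ such tokens with $D\le r$. So the adjacencies are the intended ones, and (S2) holds for $y<1$ too. Condition (S1) follows from the distances already computed.

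**Size.** Increase $m$ by a constant factor so that it bounds the number of variables plus clauses. Then $|X_0|\ge4m$ suffices. Take $k_0\ge16K$. Let $4^\ell$ be the largest power of four not exceeding $\min\{k/K,16m\}$, and let $N=\lceil(4m/4^\ell)^{1/(d-1)}\rceil$. Then $\ell\ge2$ and $ks^2\ge K$. If $N>1$, then $4^\ell=\Theta(k)$. The number of records is therefore

$$O(k\,4^\ell N^d\ell^3)=O\Big(\max\{km,\ k^2(m/k)^{d/(d-1)}\}\log^3k\Big).$$

### 5.5 Completing the Reduction

*Proof of Theorem 6:*
For large $C$, the layout has at most $n/2$ records. It lies within distance $O(n)$ of the origin, and $T=O(n)$. Put the remaining records, of which there are at least $k$, at one point at distance $n^2$ from the origin. A group that mixes them with the layout costs more than $T+\zeta$, so the gap of Theorem 8 remains.

Round all coordinates to multiples of $n^{-5}$. For a fixed partition, $\sqrt{\mathrm{SSE}}$ is the norm of an orthogonal projection of the data vector, so it changes by $O(n^{-9/2})$. This is much smaller than $\sqrt{T+\zeta}-\sqrt T=\Omega(n^{-5/2})$. Use a close rational approximation of $T+\zeta/2$ as the threshold, and scale the data to integers, adjusting the threshold accordingly. ∎

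To deduce part (c), choose a rational $\theta''$ with $\theta'<\theta''<\theta$, and let $n=\lceil m^{1/\theta''}\rceil$. The hypothesis of Theorem 6 holds for all large $m$. An algorithm with time $2^{O(n^{\theta'})}$ would then decide the formula in time $2^{O(m^{\theta'/\theta''})}$.

## 6. CONCLUSIONS

The shortest-path description of optimal microaggregation extends from one attribute to any fixed number of attributes, with a network of subexponential size for every $k$. Under the assumptions in part (c), the power of $n$ in the exponent is now determined for $O(\log n)$-bit data. It has a single formula in the plane, and it changes form at $k=\sqrt n$ in higher dimensions.

These are worst-case results with large constants, and we have not tested the algorithms experimentally. Our lower bounds do not cover $k<k_0$. It also remains open whether the planar exponent $\sqrt{n/k}$ can be attained, up to logarithmic factors, for data of unrestricted precision.
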